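# A Polylogarithmic Interior Newton Method for Randomly Rotated Convex Quadratic Programs with Prescribed Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior methods take far fewer Newton steps than the $\sqrt n$ that theory allows. We prove a polylogarithmic bound for a class of random convex quadratic programs in standard form. The Hessian and the constraint matrix are arbitrary up to a uniformly random rotation. The solution is prescribed independently of the rotation, is dominated by the starting point, and satisfies a condition, with parameter $\Gamma$, that limits gaps among the sizes of its entries. With probability at least $1-\epsilon/n$, a simple long-step method reaches accuracy $\epsilon$ with at most $\log_2(1/\epsilon)$ factorizations and $(\Gamma\log(n/\epsilon))^{O(1)}$ linear solves, in exact arithmetic. The bound does not depend on the number of constraints or on the condition number of either matrix. For solutions with independent uniform or half-normal entries, $\Gamma$ is polylogarithmic with high probability. In particular, Gaussian linear programs with a prescribed nondegenerate half-normal solution are, with high probability, solved exactly with $\log^{O(1)}n$ linear solves.

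## 1. Introduction.

We are concerned with the convex quadratic program

$$\min_{x\in\mathbb R^n}\ \tfrac12x^THx+c^Tx\quad\text{subject to}\quad Ax=b,\ \ x\ge0,\tag{1.1}$$

where $H$ is symmetric positive semidefinite, $A\in\mathbb R^{m\times n}$ has full row rank, and $n\ge4$. The cases $H=0$ and $m=0$ are included. A point $x$ solves (1.1) if and only if, for some $s$ and $w$,

$$Ax=b,\qquad Hx+c+A^Tw=s,\qquad x,s\ge0,\qquad x^Ts=0.\tag{1.2}$$

Coleman and Liu [3] tested their interior Newton method on problems generated around a prescribed solution, following Moré and Toraldo [14]. The iteration counts changed little when the dimension was doubled or the condition number rose from $10^3$ to $10^9$. They left bounds on the number of steps aside. The same insensitivity is familiar for interior methods in general, and our aim is to prove a theorem that exhibits it.

Existing bounds are of two kinds. In the worst case, path following from a centered point needs $O(\sqrt n\log(1/\epsilon))$ steps. Up to logarithms, $\sqrt n$ can be replaced by the square root of the rank for linear programs [10], and by $n^{1/3}$ for M-matrices [19]. Some power of $n$ is unavoidable for the classical methods [4], [17].

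The second kind is probabilistic. Todd [16] introduced Gaussian models for linear programming, one of which prescribes a solution with half-normal entries. For Todd's models, Ye [20] obtained $O(\sqrt n\log n)$ iterations with high probability, and Anstreicher et al. [1] obtained an expected $O(n\log n)$ for an infeasible method. The smoothed bound of [5] also retains $\sqrt n$. Mizuno, Todd and Ye [13] anticipated logarithmic growth, but by a heuristic that treats the projection as freshly random at each step. We know of no earlier rigorous polylogarithmic bound in these models.

Our model has three assumptions. Let $e$ be the vector of ones and let $\Gamma\ge2$.

**(AS1)** $H=UH_0U^T$ and $A=A_0U^T$, where $H_0$ and $A_0$ are fixed and $U$ is a Haar-distributed orthogonal matrix.

**(AS2)** There are fixed vectors $0\le x^*,s^*\le e/4$ with $(x^*)^Ts^*=0$ such that $b=Ax^*$ and $c=s^*-Hx^*-A^Tw^*$ for some $w^*$.

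**(AS3)** The indices split into a set $I_x$ on which $s^*=0$ and a set $I_s$ on which $x^*=0$. Each of the lists $(x_j^*)_{j\in I_x}$ and $(s_j^*)_{j\in I_s}$ satisfies

$$\#\{\text{entries}\le y\}\ \le\ \Gamma\,\bigl(1+\#\{\text{entries in }(y,\Gamma y]\}\bigr),\qquad 0<y\le1/\Gamma.\tag{1.3}$$

The spectra of $H$ and $A$ are unrestricted, and the solution need not be unique. The bound $1/4$ says that the starting point $x=s=e$ dominates the solution. Condition (1.3) allows entries that are very close to zero. It only forbids a large cluster of small entries with a wide gap above it.

Under these assumptions we show that halving the barrier parameter changes each coordinate of the central path by a factor of at most $(\Gamma\log(n/\epsilon))^{O(1)}$, with high probability and down to accuracy $\epsilon$. The general bound for this factor is of order $n$. It follows that each halving can be carried out with one factorization and $(\Gamma\log(n/\epsilon))^{O(1)}$ solves.

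The main tool is a comparison theorem. Up to a polynomial factor, the law of a slightly perturbed central point is dominated by a mixture of laws with *independent* coordinates. Scalar Gaussian descriptions of this kind are known for rotationally invariant regression problems in the limit $n\to\infty$ [6], [15]. We need one that controls all $n$ coordinates at once, for every spectrum and for arbitrarily small barrier parameters. Our proof starts from a density formula of Kac–Rice type [2] and uses the expected determinant formula of finite free probability [12].

Section 2 presents the algorithm and Section 3 proves the comparison theorem. Sections 4 and 5 study one central point and two consecutive central points, respectively. Section 6 contains the complexity bounds, and Section 7 has some final remarks.

The norm $\|\cdot\|$ is Euclidean. Products $x\circ s$, quotients and square roots of vectors are componentwise. The letter $C$ and the symbol $O(\cdot)$ denote absolute constants.

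## 2. The Algorithm.

Define

$$\mathcal L=\{(\xi,\eta):A\xi=0,\ \eta-H\xi\in\operatorname{range}(A^T)\}.$$

For $(\xi,\eta),(\xi',\eta')\in\mathcal L$ we have $\xi^T\eta'=\xi^TH\xi'$. Hence

$$\xi^T\eta\ge0,\qquad \xi^T\eta'=\xi'^T\eta\le\sqrt{(\xi^T\eta)(\xi'^T\eta')}.\tag{2.1}$$

We follow the usual infeasible central path [9]. For $0<\mu\le1$, let $\mathcal A(\mu)$ be the set of pairs $(x,s)$ such that, for some $w$,

$$Ax-b=\mu(Ae-b),\qquad Hx+c+A^Tw-s=\mu(He+c-e).\tag{2.2}$$

If $(x^*,s^*)$ satisfies (1.2), then $\mathcal A(\mu)=(x^\circ,s^\circ)+\mathcal L$, where

$$x^\circ=(1-\mu)x^*+\mu e,\qquad s^\circ=(1-\mu)s^*+\mu e.$$

These two vectors are used only in the analysis. Under (AS2),

$$x^\circ\ge x^*,\quad s^\circ\ge s^*,\quad \min(x_j^\circ,s_j^\circ)=\mu,\quad\text{and}\quad x_j^\circ s_j^\circ\le\mu/2\ \text{ if }\mu\le1/4.\tag{2.3}$$

**LEMMA 2.1.** *A translate $(\bar x,\bar s)+\mathcal L$ contains at most one positive pair with $x\circ s=\mu e$. If $\bar x,\bar s>0$, then it contains one, and*

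$$\sum_j\Bigl(\frac{\bar x_j}{x_j}+\frac{\bar s_j}{s_j}\Bigr)\le n+\frac{\bar x^T\bar s}{\mu}.\tag{2.4}$$

*Proof.* Two distinct such pairs would give $(x-x')^T(s-s')<0$, contrary to (2.1). For existence, minimize $\frac12\xi^TH\xi+\bar s^T\xi-\mu\sum_j\log(\bar x_j+\xi_j)$ subject to $A\xi=0$. The sublevel sets are compact, and $x=\bar x+\xi$ at the minimizer gives the pair. Inequality (2.4) restates $(x-\bar x)^T(s-\bar s)\ge0$. ∎

We denote this pair in $\mathcal A(\mu)$ by $(x(\mu),s(\mu))$.

**LEMMA 2.2.** *If $(x,s)\in\mathcal A(\mu)$ is positive and $\|x\circ s/\mu-e\|\le1/4$, then all ratios $x_j/x_j(\mu)$ and $s_j/s_j(\mu)$ lie in $[1/2,2]$.*

*Proof.* Call the ratios $a_j$ and $a_j'$. By (2.1),

$$0\le\sum_j(a_j-1)(a_j'-1)=\sum_j\Bigl(\sqrt{a_ja_j'}-1\Bigr)^2-\sum_j\Bigl(\sqrt{a_j}-\sqrt{a_j'}\Bigr)^2.$$

Thus $|\sqrt{a_j}-\sqrt{a_j'}|\le1/4$. Together with $3/4\le a_ja_j'\le5/4$, this gives the claim. ∎

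**Algorithm Long-Newton**

Let $x^0=s^0=e$ and $\mu_0=1$. For $k=1,2,\dots$

1. Set $\mu=\mu_k=2^{-k-1}$ and $d=s^{k-1}/x^{k-1}$. Factor $\begin{bmatrix}H+\operatorname{diag}(d)&A^T\\A&0\end{bmatrix}$.
2. For $B=2,4,8,\dots$, set $z=2e$ and repeat the following $1+\lceil B^2\ln(8B^2\sqrt n)\rceil$ times.
   - (a) Find $(x,s)\in\mathcal A(\mu)$ such that $X=\sqrt{d/\mu}\circ x$ and $S=s/\sqrt{\mu d}$ satisfy $X+S=z$.
   - (b) If $x>0$ and $\|x\circ s/\mu-e\|\le1/4$, set $(x^k,s^k)=(x,s)$ and end iteration $k$.
   - (c) Set $z_j=\bigl(4+\min\{B^2,(X_j-S_j)^2\}\bigr)^{1/2}$ for all $j$.

Step 2(a) is one solve with the factored matrix. This is the Newton matrix of [3], with the dual slack in place of the absolute gradient. The inner loop is a Peaceman–Rachford iteration [11] in which the barrier is modified outside a box. Similar devices appear in Gondzio's centrality correctors [7] and in the quadratic extension of the barrier in [8]. Iterative recentering after a long step is also used in [18].

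Let $R_k$ be the largest of the ratios $x_j(\mu_k)/x_j(\mu_{k-1})$, $s_j(\mu_k)/s_j(\mu_{k-1})$ and their reciprocals.

**THEOREM 2.3.** *If (1.1) has a solution, then iteration $k$ ends after $O(R_k^2\log(nR_k))$ solves.*

*Proof.* Let $X^\star,S^\star$ be the scaled form of the central pair at $\mu_k$. Then $X^\star\circ S^\star=e$, and $X^\star_j,S^\star_j\le2R_k$ by Lemma 2.2. Suppose $B\ge2R_k$. Then $z^\star=X^\star+S^\star$ is a fixed point of (a) followed by (c).

By (2.1), the map $z\mapsto X-S$ is nonexpansive. The map in (c) has Lipschitz constant $B/\sqrt{B^2+4}\le\exp(-1/B^2)$. Initially $\|z-z^\star\|\le B\sqrt n$, so at the last repetition $\|z-z^\star\|\le1/(8B)$.

At that point $\|X-X^\star\|^2+\|S-S^\star\|^2\le(8B)^{-2}$. Hence $X>0$ and $\|X\circ S-e\|\le1/4$, and test (b) succeeds. Summing over the powers of two below $4R_k$ gives the bound. ∎

It remains to bound $R_k$.

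## 3. Comparison with Independent Coordinates.

Let the columns of $Z$ be an orthonormal basis of $\operatorname{null}(A)$, and put

$$P=Z(I+Z^THZ)^{-1}Z^T,\qquad Q=I-P.$$

Both matrices are positive semidefinite, and $\mathcal L=\{(\xi,\eta):Q\xi=P\eta\}$. Thus

$$(\xi-g,\ \eta+g)\in\mathcal L\iff Q\xi-P\eta=g.\tag{3.1}$$

Under (AS1), $P=UP_0U^T$ with $P_0$ fixed.

**LEMMA 3.1.** *Let $D,D_1$ be symmetric with eigenvalues in $[1/\Lambda,\Lambda]$. Then $\det(Q+PD)>0$. If $D-D_1$ has rank at most $4$, then $\det(Q+PD)\le(3\Lambda^3)^4\det(Q+PD_1)$.*

*Proof.* If $(Q+PD)v=g$, then $(v-g,\,g-Dv)\in\mathcal L$, so $v^TDv\le2\Lambda\|v\|\|g\|$ by (2.1). Hence $\|(Q+PD)^{-1}\|\le2\Lambda^2$. The determinant never vanishes and equals $1$ at $D=I$, so it is positive. The ratio of the two determinants is $\det(I+E)$, where $E=(Q+PD_1)^{-1}P(D-D_1)$ has rank at most $4$ and norm at most $2\Lambda^3$. ∎

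Let $\phi_\sigma$ be the density of $N(0,\sigma^2I_n)$, and define

$$\rho(\xi,\eta,D)=\mathbf E\bigl[\phi_\sigma(Q\xi-P\eta)\det(Q+PD)\bigr].$$

**THEOREM 3.2.** *Assume (AS1). Let $\Lambda\ge n$ and $\sigma=1/\Lambda$. There is a set $\mathcal G$ of at most $\Lambda^C$ pairs of positive numbers such that*

$$\rho(\xi,\eta,D)\le\Lambda^C\sum_{(\alpha,\beta)\in\mathcal G}\phi_1(\alpha\xi-\beta\eta)\det(\alpha I+\beta D)$$

*whenever $\|\xi\|,\|\eta\|\le\Lambda$ and $D$ is symmetric with eigenvalues in $[1/\Lambda,\Lambda]$.*

*Proof.* **Separating the determinant.** For orthogonal $O$, (AS1) gives $\rho(O\xi,O\eta,D)=\rho(\xi,\eta,O^TDO)$. Some product $O_1$ of at most two reflections agrees with $O$ on $\xi$ and $\eta$, and $O_1^TDO_1-D$ has rank at most $4$. By Lemma 3.1,

$$\rho(\xi,\eta,D)\le\Lambda^C\rho(\xi,\eta,O_1^TDO_1)=\Lambda^C\rho(\xi,\eta,O^TDO).$$

Now average over Haar-distributed $O$. Write $\det(\alpha P+\beta Q)=\sum_k\kappa_k\alpha^k\beta^{n-k}$. The $\kappa_k$ are nonnegative and not random.

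Diagonalize $P$ and expand $\det(Q+PO^TDO)$ in principal minors of $O^TDO$. Each minor of order $k$ has mean $e_k(D)/\binom nk$, where $e_k$ is the $k$th elementary symmetric function of the eigenvalues. Hence

$$\rho(\xi,\eta,D)\le\Lambda^C\sum_{k=0}^nf_\sigma(\xi,\eta)\,\frac{\kappa_k\,e_k(D)}{\binom nk},\qquad f_\sigma(\xi,\eta)=\mathbf E\,\phi_\sigma(Q\xi-P\eta).\tag{3.2}$$

The function $f_\sigma$ is invariant under simultaneous orthogonal transformations of $\xi$ and $\eta$.

**Bounding $f_\sigma$.** Fix $k$ and put $\delta=1/(5\Lambda^2)$. Add to $\xi$ and $\eta$ two vectors of length $\delta$, orthogonal to each other and to both $\xi$ and $\eta$. Call the results $\xi_1,\eta_1$, and let $nG$ be their $2\times2$ Gram matrix. Then $nG\succeq\delta^2I$.

Let $y=(y_1,y_2)\ge0$ maximize

$$\tfrac kn\log y_1+\bigl(1-\tfrac kn\bigr)\log y_2-\tfrac12y^TGy,$$

where a term with coefficient zero is omitted. With $r=Gy$, optimality gives

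$$r\ge0,\qquad y_1r_1=\tfrac kn,\qquad y_2r_2=1-\tfrac kn.\tag{3.3}$$

So $y^TGy=1$ and $\|y\|\le\sqrt n/\delta$.

The linear map $(\xi',\eta')\mapsto(Q\xi'-P\eta',\,y_1\xi'+y_2\eta')$ has determinant $\det(y_1P+y_2Q)\ge\kappa_ky_1^ky_2^{n-k}$. Therefore, for every $\sigma'>0$,

$$\kappa_ky_1^ky_2^{n-k}\iint f_{\sigma'}(\xi',\eta')\,\phi_1(y_1\xi'+y_2\eta')\,d\xi'\,d\eta'\le1.\tag{3.4}$$

Up to an orthogonal transformation, a pair $(\xi',\eta')$ is described by three numbers: the length of $\xi'$, the component of $\eta'$ along $\xi'$, and the length of the rest of $\eta'$. Let $a_1,a_2,a_3$ be these numbers for $(\xi_1,\eta_1)$. Then $a_1a_3=n\sqrt{\det G}$ and $a_1,a_3\le2\Lambda$.

Put $\delta_1=\delta/(2n)$, and let $\Omega$ consist of the pairs whose three numbers lie in the intervals $[a_i,a_i+\delta_1]$. The areas of the unit spheres in $\mathbb R^n$ and $\mathbb R^{n-1}$ have product $2(2\pi)^{n-1}/(n-2)!$. Therefore

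$$\operatorname{vol}\Omega\ \ge\ \delta_1^3\,\frac{2(2\pi)^{n-1}}{(n-2)!}\,a_1^{n-1}a_3^{n-2}\ \ge\ \Lambda^{-C}(2\pi\mathrm e)^n(\det G)^{n/2}.$$

On $\Omega$ we have $\|y_1\xi'+y_2\eta'\|\le\sqrt n+1/\sqrt n$. Hence $\phi_1(y_1\xi'+y_2\eta')\ge\mathrm e^{-2}(2\pi\mathrm e)^{-n/2}$ there.

Take $\sigma'^2=\sigma^2(1+1/n)$. If $\|v'-v\|\le\sigma/\sqrt n$, then $\|v'\|^2/\sigma'^2\le\|v\|^2/\sigma^2+1$, and so $\phi_{\sigma'}(v')\ge\phi_\sigma(v)/\mathrm e$. Each pair in $\Omega$ satisfies $\|\xi'-O\xi\|+\|\eta'-O\eta\|\le5\delta\le\sigma/\sqrt n$ for some orthogonal $O$. Hence $f_{\sigma'}\ge f_\sigma(\xi,\eta)/\mathrm e$ on $\Omega$. Restricting (3.4) to $\Omega$ gives

$$f_\sigma(\xi,\eta)\,\kappa_k\,y_1^ky_2^{n-k}\le\Lambda^C(2\pi\mathrm e)^{-n/2}(\det G)^{-n/2}.\tag{3.5}$$

**Choosing $\alpha$ and $\beta$.** Put $\alpha=r_2/\sqrt{\det G}$ and $\beta=r_1/\sqrt{\det G}$. By (3.3) and the standard bound on binomial coefficients,

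$$\binom nk^{-1}\le(n+1)(y_1r_1)^k(y_2r_2)^{n-k}.$$

With (3.5), the $k$th term of (3.2) is therefore at most

$$\Lambda^C(2\pi\mathrm e)^{-n/2}\alpha^{n-k}\beta^ke_k(D)\le\Lambda^C(2\pi\mathrm e)^{-n/2}\det(\alpha I+\beta D).$$

Moreover, $(\alpha,-\beta)G(\alpha,-\beta)^T=r^TG^{-1}r=1$. This yields $\|\alpha\xi-\beta\eta\|^2\le n$ and $\alpha,\beta\le5\Lambda^3$.

Round $\alpha$ and $\beta$ up to positive multiples of $\Lambda^{-2}$. The determinant does not decrease, and the norm stays below $\sqrt n+1/\sqrt n$. So $\phi_1(\alpha\xi-\beta\eta)\ge\mathrm e^{-2}(2\pi\mathrm e)^{-n/2}$. The theorem follows, with $\mathcal G$ the set of pairs of such multiples not exceeding $6\Lambda^3$. ∎

To apply the theorem, fix $\mu$ and associate with each $x>0$ the quantities

$$s=\mu/x,\qquad \xi=x-x^\circ,\qquad \eta=s-s^\circ,\qquad D=\operatorname{diag}(\mu/x_j^2).\tag{3.6}$$

For $\alpha,\beta>0$, the map $x_j\mapsto\alpha\xi_j-\beta\eta_j$ is an increasing bijection from $(0,\infty)$ onto $\mathbb R$. Let $\mathbf P_{\alpha,\beta}$ be the law of $x$ under which the numbers $\alpha\xi_j-\beta\eta_j$ are independent standard normal variables.

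Let $g$ be a standard normal vector independent of $U$. Let $\tilde x$ denote the positive solution of $Q\xi-P\eta=\sigma g$, when there is one.

**COROLLARY 3.3.** *Assume (AS1) and (AS2). If the bounds on $\xi,\eta,D$ in Theorem 3.2 hold throughout a Borel set $\mathcal X$, then*

$$\mathbf P(\tilde x\in\mathcal X)\le\Lambda^C\max_{(\alpha,\beta)\in\mathcal G}\mathbf P_{\alpha,\beta}(\mathcal X).$$

*Proof.* By (3.1) and Lemma 2.1, the map $x\mapsto Q\xi-P\eta$ is injective. Its Jacobian is $Q+PD$, so $\tilde x$ has density $\rho(\xi,\eta,D)$. The density of $\mathbf P_{\alpha,\beta}$ is $\phi_1(\alpha\xi-\beta\eta)\det(\alpha I+\beta D)$. ∎

## 4. The Shape of a Central Point.

In this section and the next, (AS2) and (AS3) hold, $\mu\le1/4$, and the notation is that of (3.6). Put $\omega_j=x_j^\circ s_j^\circ/\mu\le1/2$. Then

$$h_j:=\frac{\xi_j\eta_j}{\mu}=1+\omega_j-\frac{x_j^\circ}{x_j}-\frac{s_j^\circ}{s_j}\le1.\tag{4.1}$$

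With $t_j=\mu/x_j^\circ-s_j^\circ$, we also have

$$\eta_j=t_j-\frac{\mu\,\xi_j}{x_jx_j^\circ},\qquad \frac{\mu}{2x_j^\circ}\le t_j\le\frac{\mu}{x_j^\circ}.\tag{4.2}$$

We need a small family $\mathcal T$ of test vectors. Form $t$ at one of the parameters $\mu/2,\mu,2\mu$, and set it to zero outside a set $\{j:x_j^*\ge y\}$. Let $\mathcal T$ consist of these vectors and their analogues with $x$ and $s$ exchanged. It has at most $6n$ nonzero members.

Given scales $p,q>0$, write

$$u_j=\frac{x_j^\circ}p,\qquad v_j=\frac{s_j^\circ}q,\qquad\theta=\frac\mu{pq},\qquad\nu=\sum_j\max(1,u_j,v_j)^{-2}.$$

Note that $u_jv_j=\theta\omega_j$. We call $x$ **$K$-regular** at $\mu$ if there are scales with $\theta\le1$ and a vector $\bar m$ such that the following hold.

**(CD1)** $|\xi_j|\le Kp$, $\ |\eta_j|\le Kq$, $\ x_j\ge x_j^\circ/K$ and $s_j\ge s_j^\circ/K$ for all $j$.

**(CD2)** Either $\theta\ge1/K$ or $\nu\le K$.

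**(CD3)** For all $j$,
$$\frac{\theta}{2(1+u_j+v_j)}\le \bar m_j\le\frac8{\max(u_j,v_j)}.$$
For all $\tau\in\mathcal T$, both $|\tau^T(\xi/p-\bar m)|$ and $|\tau^T(\eta/q-\bar m)|$ are at most $K\|\tau\|$.

**LEMMA 4.1.** *Let $L\ge1$ and $K=C\Gamma^3L$, with $C$ sufficiently large. For all $\alpha,\beta>0$,*

$$\mathbf P_{\alpha,\beta}\bigl(\xi^T\eta\ge-\mu\ \text{ and }\ x\text{ is not }K\text{-regular}\bigr)\le30n\,\mathrm e^{-L}.$$

*Proof.* Put $\lambda=\max(1,\sqrt{\alpha\beta\mu})$, $p=\lambda/\alpha$ and $q=\lambda/\beta$, so that $\theta\le1$. Let $X_j=\xi_j/p$ and $Y_j=\eta_j/q$. The variables $\zeta_j=X_j-Y_j$ are independent centered normals with variance at most $1$. They are standard if $\theta<1$.

Except with probability $2n\mathrm e^{-L}$, we have $\zeta_j^2\le2L$ for all $j$. Since $X_jY_j\le\theta\le1$,

$$|X_j|,\ |Y_j|\le1+|\zeta_j|.\tag{4.3}$$

This gives the first two bounds in (CD1).

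**Condition (CD3).** Drop the index $j$. We have

$$x/p=F(u-v+\zeta),\qquad F(w)=\tfrac12\bigl(w+\sqrt{w^2+4\theta}\bigr).$$

So $X$ is convex and increasing in $\zeta$, and both $X$ and $Y$ are $1$-Lipschitz in $\zeta$. Let $\bar m=\mathbf EX=\mathbf EY$. By Gaussian concentration, the bounds on test vectors hold except with probability $24n\mathrm e^{-L}$.

By Jensen's inequality, $\bar m$ is at least the value $X_0$ of $X$ at $\zeta=0$. This value lies in $(0,1]$ and satisfies $X_0(X_0+u+v)=\theta-uv\ge\theta/2$. The lower bound on $\bar m$ follows.

For the upper bound, assume by symmetry that $u\ge v$. By (4.3), $\bar m\le2$, which suffices when $u\le4$. Let $u>4$. If $|\zeta|\le u/2$, then $x/p\ge u/4$, and so $Y\le4/u$. Otherwise $Y\le2|\zeta|(1+|\zeta|)/u$. Taking expectations gives $\bar m\le8/u$.

**The remaining conditions.** Put $M=600\Gamma$ and $\theta_0=1/(\Gamma M^2)$. If $\theta\ge\theta_0$, then (CD2) holds. Also $h_j\ge-\zeta_j^2/(4\theta)\ge-L/\theta_0$, so (4.1) completes (CD1).

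Suppose now that $\theta<\theta_0$. Call $j$ *small*, *medium* or *large* according as $\max(u_j,v_j)$ lies in $(0,M\theta)$, $[M\theta,1]$ or $(1,\infty)$. Let $n_1$ and $n_2$ be the numbers of small and medium indices. We claim that

$$n_1\le\Gamma(2+n_2).\tag{4.4}$$

Suppose some $j\in I_x$ is small, and put $y=M\theta p$. On $I_x$ we have $s_j^\circ=\mu$, so $\mu/q<M\theta$. This means $p<M$, and hence $y\le1/\Gamma$. Also $\mu\le x_j^\circ<y$.

Every small index in $I_x$ has $x_j^*\le y$. Every index in $I_x$ with $y<x_j^*\le\Gamma y$ has $y<x_j^\circ\le(\Gamma+1)y$, and so is medium. Applying (1.3) to $I_x$, and likewise to $I_s$, proves (4.4).

Next we construct independent variables $\psi_j$ with $\psi_j\ge h_j$ and $\psi_j\ge-M$. For small $j$, take $\psi_j=1$. In the other two cases we assume $u_j\ge v_j$; the opposite case is symmetric.

For medium $j$, the event $\zeta_j\le-2$ has probability at least $1/50$. On this event $s_j/q\ge1$, so $x_j^\circ/x_j\ge u_j/\theta\ge M$. Take $\psi_j=2-M$ on the event and $\psi_j=2$ off it. By Chernoff's bound, at least $n_2/100-L$ of these events occur, except with probability $\mathrm e^{-L}$. Then (4.4) gives

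$$\sum_{\text{small, medium}}\psi_j\le-(n_1+n_2)+6\Gamma+ML.\tag{4.5}$$

For large $j$, drop the index and put $z=\zeta/u$, $r=X/u$ and $\varepsilon=\theta/u^2$. Then

$$r=z+\varepsilon\Bigl(\frac1{1+r}-\omega\Bigr),\qquad h=(1-\omega)r-\frac{r^2}{1+r}.$$

If $|z|\le3/4$, then $1+r\ge1/5$ and $|r-z|\le5\varepsilon$. On $r\ge-4/5$, the function $h$ is $25$-Lipschitz in $r$. If $z<-3/4$, then $r\le-0.74$ because $r$ increases with $z$, and so $h\le-2$. We may therefore take

$$\psi=\begin{cases}(1-\omega)z-z^2/2+125\varepsilon,&|z|\le3/4,\\ 1,&z>3/4,\\ -2,&z<-3/4.\end{cases}$$

Since $z$ is symmetric and $\mathbf E\min(\zeta^2,1)\ge1/2$,

$$\mathbf E\ps\!i\le125\varepsilon-\tfrac12\mathbf E\min(z^2,1)\le-\frac1{8u^2}.$$

Also $|\psi|\le3$ and $\mathbf E\psi^2\le20/u^2$. Hence $\mathbf E\exp(\psi/320)\le\exp(-1/(5120u^2))$. Except with probability $\mathrm e^{-L}$,

$$\sum_{\text{large}}\psi_j\le320L-\frac1{16}\sum_{\text{large}}\max(u_j,v_j)^{-2}.$$

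Together with (4.5), this gives $\sum_j\psi_j\le C\Gamma L-\nu/16$. If $\xi^T\eta\ge-\mu$, then $\sum_jh_j\ge-1$. So both $\nu$ and $\sum_j(\psi_j-h_j)$ are $O(\Gamma L)$. The first bound gives (CD2). The second gives $h_j\ge-O(\Gamma L)$ for every $j$, which completes (CD1) by (4.1). ∎

## 5. Two Consecutive Central Points.

Regular points at neighboring parameters could have very different scales $p,q$. The symmetry in (2.1) prevents such a difference from moving any coordinate far. The argument is deterministic. Primes denote quantities attached to the second point.

**LEMMA 5.1.** *Let $\mu,\mu'\le1/4$ with $\mu'/\mu\in\{1/2,2\}$, and let $K\ge2$. Let $x$ and $x'$ be $K$-regular at $\mu$ and $\mu'$. Suppose that $\xi^T\eta\ge-\mu$, $\ \xi'^T\eta'\ge-\mu$, and*

$$\xi^T\eta'\le\mu+\xi'^T\eta,\qquad \xi^T\eta'\le\mu+\sqrt{(\xi^T\eta+\mu)(\xi'^T\eta'+\mu)}.\tag{5.1}$$

*Then $x_is_i'\le CK^{12}\mu$ for every $i$.*

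*Proof.* Let $R=x_is_i'/\mu$ and suppose $R\ge C_1K^{12}$, where $C_1$ is a large absolute constant. No implied constant below depends on $C_1$.

Call a point *cool* if its $\theta$ is at least $1/K$, and *hot* otherwise. A hot point has $\nu\le K$. Passing from $\mu$ to $\mu'$ changes $x_j^\circ$, $s_j^\circ$ and $\mu/x_j^\circ$ by factors in $[1/2,2]$. By "symmetry" we mean exchanging $x$ with $s'$ and $x'$ with $s$.

First, (4.2) gives $\xi_j\eta_j\le t_j\xi_j$. Apply (CD3) on $\{u_j>1\}$, its analogue on $\{v_j>1\}$, and (4.1) elsewhere. This gives

$$\xi^T\eta=O(K\mu(1+\nu))\quad\text{as an upper bound},\tag{5.2}$$

and the same for the primed point.

**Separation of scales.** By (CD1), $x_i=R(\mu/\mu')x_i'\ge Rx_i^\circ/(4K)$. Thus $\xi_i\ge x_i/2$, which gives $x_i\le2Kp$ and $u_i\le8K^2/R$. Similarly $s_i'\le2Kq'$ and $v_i'\le8K^2/R$. Hence $pq'\ge R\mu/(4K^2)$. With $\delta=8K^3/R$, it follows that

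$$p'\le\delta p\ \text{ if }x'\text{ is cool},\qquad q\le\delta q'\ \text{ if }x\text{ is cool}.\tag{5.3}$$

Put $M=100K^2$ and $a=1/(24KM^2)$, and define

$$J_1=\{j:u_j\ge1/M\},\qquad J_2=\{j:v_j'\ge1/M\}.$$

These sets are disjoint, since $u_jv_j'\le4K^2/R$. Let $J_0$ be the complement of their union. It contains $i$. Set

$$V=\sum_{J_1}u_j^{-2},\qquad V'=\sum_{J_2}(v_j')^{-2},\qquad W=V+V'+|J_0|.$$

We have

$$T:=\sum_{J_1}\max(1,u_j')^{-2}\le4\delta^2V+K.\tag{5.4}$$

For cool $x'$ this follows from (5.3). For hot $x'$ it follows from $\nu'\le K$, because $v_j'<1$ on $J_1$. Consequently $\nu'\le W+K$, and by symmetry $\nu\le W+K$.

**Lower bound on $J_1$ and $J_2$.** By (CD1), $|\xi_j'|/x_j'\le K^2/\max(1,u_j')$. So (4.2) and the Cauchy–Schwarz inequality give

$$\sum_{J_1}\xi_j\eta_j'\ge\sum_{J_1}t_j'\xi_j-2K^3\mu\sqrt{VT}.$$

Here $\mu/(4u_j)\le pt_j'\le2\mu/u_j$. On $J_1$ we have $v_j\le M$, so $\max(1,u_j,v_j)\le M^2u_j$ and $\bar m_j\ge\theta/(6M^2u_j)$. By (CD3),

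$$\sum_{J_1}t_j'\xi_j\ge\mu\Bigl(\frac{\theta V}{24M^2}-2K\sqrt V\Bigr)\ge\mu\bigl(aV-M^2-2K\sqrt V\bigr).$$

The last step is immediate for cool $x$. For hot $x$ it holds because $V\le M^4\nu\le M^4K$.

Now use (5.4). For large $C_1$ we have $4K^3\delta\le a/4$, and $1/a=O(K^5)$. Therefore

$$\sum_{J_1}\xi_j\eta_j'\ge\mu\bigl(aV/2-O(K^{12})\bigr).$$

By symmetry, the sum over $J_2$ is at least $\mu(aV'/4-O(K^{12}))$.

**Lower bound on $J_0$.** For every $j$, (CD1) gives $\xi_j\eta_j'\ge x_js_j'-6K\mu$.

Call $j\in J_0$ *exceptional* if $x$ is hot and $v_j<10K$, or if $x'$ is hot and $u_j'<10K$. By (CD2) there are at most $200K^3$ exceptional indices. For any other $j\in J_0$, (CD1) gives

$$s_j\le\max(1.1\,s_j^\circ,\ 11K^2\mu/p),\qquad x_j'\le\max(1.1\,x_j^{\circ\prime},\ 11K^2\mu'/q').$$

Use $x_j^\circ<p/M$, $\ s_j^{\circ\prime}<q'/M$, (2.3), and the lower bound on $pq'$. We obtain

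$$x_j^\circ s_j\le0.55\mu,\qquad x_j's_j^{\circ\prime}\le0.55\mu',\qquad x_j's_j\le2\mu.$$

Thus $\xi_j\ge0.45x_j$, $\ \eta_j'\ge0.45s_j'$ and $x_js_j'\ge\mu/4$, so that $\xi_j\eta_j'\ge\mu/20$. Treating the index $i$ separately and adding the three sums, we have

$$\xi^T\eta'\ge\mu\bigl(R+aW/4-O(K^{12})\bigr).\tag{5.5}$$

**Upper bound.** Suppose one of the points is hot. Then one of $\nu,\nu'$ is at most $K$, and the other is at most $W+K$. By (5.1) and (5.2),

$$\xi^T\eta'\le O\bigl(\mu K^{3/2}\sqrt{W+K}\bigr)\le\mu\bigl(aW/4+O(K^8)\bigr).$$

Suppose instead that both points are cool. On $J_0$, (5.3) gives $|\xi_j'\eta_j|\le K^2p'q\le K^3\delta\mu$. On $J_1$, (4.2) and (CD1) give

$$\xi_j'\eta_j\le t_j\xi_j'+K^3\delta\mu/u_j^2.$$

Also $p't_j\le\delta\mu/u_j$ and $\bar m_j'\le16\delta/u_j$. So (CD3) at $x'$ yields

$$\sum_{J_1}t_j\xi_j'\le\mu\bigl(16\delta^2V+K\delta\sqrt V\bigr).$$

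The set $J_2$ is symmetric. Hence $\xi'^T\eta\le O(K^3\delta\mu(W+1))$. For large $C_1$, (5.1) gives $\xi^T\eta'\le\mu(aW/4+2)$.

In both cases (5.5) implies $R=O(K^{12})$. This is a contradiction when $C_1$ is large enough. ∎

## 6. Complexity of Algorithm Long-Newton.

Let $0<\epsilon\le1/4$ and $N=n/\epsilon$. Let $k_\epsilon\le\log_2(1/\epsilon)$ be the first $k$ with $\mu_k\le\epsilon$.

**THEOREM 6.1.** *Assume (AS1)–(AS3). With probability at least $1-1/N$,*

$$R_k\le C(\Gamma^3\log N)^{12}\qquad\text{for all }1\le k\le k_\epsilon.$$

*Proof.* Take $\Lambda=N^{30}$ and $\sigma=1/\Lambda$. Use the same vector $g$ to define $\tilde x$ at each $\mu=\mu_k$. These parameters satisfy $\mu\ge2/N$. Except with probability $N^{-3}$ we have $\|\sigma g\|\le N^{-28}$, and we assume this.

By (3.1), the pair $(\tilde x,\tilde s)$ with $\tilde s=\mu/\tilde x$ is the central pair of the translate $(x^\circ+\sigma g,\ s^\circ-\sigma g)+\mathcal L$. The entries of this reference pair are at least $\mu/2$, and their products are at most $\mu$. By Lemma 2.1, $\tilde x$ exists and $\tilde x_j,\tilde s_j\le4n$. The same bounds hold for $x(\mu)$ and $s(\mu)$.

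Put $\Delta x=\tilde x-x(\mu)$, $\ \Delta s=\tilde s-s(\mu)$ and $a_j=\tilde x_j/x_j(\mu)$. Since $(\Delta x-\sigma g,\ \Delta s+\sigma g)\in\mathcal L$,

$$\mu\sum_j\frac{(a_j-1)^2}{a_j}=-\Delta x^T\Delta s\le\|\sigma g\|\bigl(\|\Delta x\|+\|\Delta s\|\bigr)\le2N^{-26}.$$

Thus $a_j$ and $1/a_j$ are within $N^{-12}$ of $1$. All vectors $\xi,\eta$ involved have norm at most $N^2$, so the perturbation changes their inner products by at most $3N^{-8}$. By (2.1), the perturbed points satisfy $\xi^T\eta\ge-\mu$. Consecutive perturbed points satisfy the inner product hypotheses of Lemma 5.1, in either order.

The bounds required in Theorem 3.2 hold on $\{x:x_j\le4n,\ \mu/x_j\le4n\text{ for all }j\}$. Apply Corollary 3.3 and Lemma 4.1, with $L$ a sufficiently large multiple of $\log N$. Except with probability

$$k_\epsilon\Lambda^C\,30n\,\mathrm e^{-L}\le N^{-2},$$

all the perturbed points are $K$-regular, with $K=O(\Gamma^3\log N)$.

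For $k\ge2$, Lemma 5.1 in both orders gives $R_k=O(K^{12})$. For $k=1$, we have $x(1)=s(1)=e$, and (CD1) puts every $\tilde x_j$ and $\tilde s_j$ in $[1/(4K),K]$. ∎

We can now state the main result.

**THEOREM 6.2.** *Assume (AS1)–(AS3). With probability at least $1-\epsilon/n$, Algorithm Long-Newton completes iteration $k_\epsilon$ after at most $\log_2(1/\epsilon)$ factorizations and $(\Gamma\log(n/\epsilon))^C$ solves.*

*The resulting pair $(x,s)$ is positive, satisfies (2.2) with $\mu\le\epsilon$, and has $x^Ts\le5n\epsilon/4$. If $x^*+s^*\ge\gamma e$ with $\gamma>0$ and $\epsilon<\gamma^2/(16n^2)$, then*

$$\{j:x_j>s_j\}=\{j:x_j^*>0\}.$$

*Proof.* The counts follow from Theorems 2.3 and 6.1, and the bound on $x^Ts$ follows from test (b).

If $x_j^*\ge\gamma$, then (2.3) and (2.4) give $x_j(\mu)\ge\gamma/(2n)$. By Lemma 2.2,

$$x_j\ge\frac{\gamma}{4n}>\frac{4n\mu}{\gamma}\ge s_j.$$

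The case $s_j^*\ge\gamma$ is symmetric. ∎

Finally, we verify (AS3) for randomly generated solutions.

**LEMMA 6.3.** *Let $2\le\Gamma_0\le n$. Suppose a distribution function $F$ on $(0,1/4]$ satisfies $F(y)\le\Gamma_0(F(2y)-F(y))$ for $0<y\le1/\Gamma_0$. Then, with probability $1-O(1/n)$, a list of at most $n$ independent samples from $F$ satisfies (1.3) with $\Gamma=O(\Gamma_0\log n)$.*

*Proof.* Below $1/\Gamma_0$, each halving of $y$ reduces $F(y)$ by a factor of at least $1+1/\Gamma_0$. So, except with probability $1/n$, no entry lies below some $y_0=2^{-O(\Gamma_0\log n)}$.

Let $n'$ be the length of the list and let $L=3\ln n$. With probability $1-O(1/n)$, Chernoff's bounds give the following for every power of two $y$ in $[y_0,1/\Gamma_0]$. At most $2n'F(y)+L$ entries are $\le y$, and at least $n'(F(2y)-F(y))/2-L$ entries lie in $(y,2y]$. This proves (1.3) for powers of two. For general $y$, round up to a power of two and use $\Gamma\ge4$. ∎

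**COROLLARY 6.4.** *Fix the partition $I_x,I_s$. Draw the entries of $x^*$ on $I_x$ and of $s^*$ on $I_s$ independently of each other and of $U$. Suppose each list uses one of these laws:*

- *uniform on $(0,1/4)$;*
- *half-normal, that is, the law of $|N(0,1)|/(12\sqrt{\ln n})$;*
- *log-uniform on $[n^{-a},1/4]$, with $a>0$ fixed.*

*Let $H,A$ satisfy (AS1), and define $b,c$ as in (AS2). With probability $1-O(1/n)$, Algorithm Long-Newton identifies $I_x$ after $O(\log n)$ factorizations and $\log^{O(1)}n$ solves. The constants may depend on $a$, but not on $m$, $H_0$ or $A_0$.*

*If the linear system obtained from (1.2) by setting $x_{I_s}=0$ and $s_{I_x}=0$ is nonsingular, one further solve gives $x^*$.*

*Proof.* With probability $1-O(1/n)$, all sampled entries lie in $[n^{-O(1)},1/4]$. The three laws, conditioned on $(0,1/4]$, satisfy the hypothesis of Lemma 6.3 with $\Gamma_0$ equal to $O(1)$, $O(\sqrt{\log n})$ and $O(\log n)$, respectively. Condition on $(x^*,s^*)$ and apply Theorem 6.2 with $\epsilon=n^{-O(1)}$. ∎

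For example, take $H=0$, let $A$ have independent standard normal entries, let $|I_x|=m$, and use half-normal entries. Up to a common scaling of $b$ and $c$, this is Todd's model with a prescribed nondegenerate solution. The law of $A$ is invariant under right multiplication by orthogonal matrices, so it is a mixture of laws of the form (AS1). The optimal basis is nonsingular almost surely. Hence, with probability $1-O(1/n)$, the exact solution is found with $\log^{O(1)}n$ linear solves.

## 7. Concluding Remarks.

For randomly rotated convex quadratic programs with a prescribed solution satisfying (AS2) and (AS3), we have bounded the total number of Newton systems by a polynomial in $\Gamma$ and $\log(n/\epsilon)$. The dimension enters only through this logarithm and through $\Gamma$. The conditioning of the matrices does not enter.

The result has clear limits. The exponent is large and has not been optimized, so the bound is asymptotic, and we report no numerical experiments. Arithmetic is assumed exact. The theorem concerns Algorithm Long-Newton, not the algorithm of [3], although Theorem 6.1 is a statement about the standard central path itself. Two-sided bounds and indefinite Hessians are not covered. Assumption (AS3) is used only to prove (4.4), and we do not know whether another argument could remove it.

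Theorem 3.2 uses neither the logarithmic barrier nor the prescribed solution. It may therefore help with other barriers, with box constraints, and with other separable convex problems whose data are rotationally invariant.
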